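\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\begin{document}
\title{Factor fixing for multidimensional and functional outputs:\\ one set of inputs for all scalar summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
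Consider an output $Y=f(X_1,\ldots,X_p)$ with independent inputs and with values in $\R^k$ or in a Hilbert space. Suppose that every linear summary $\langle a,Y\rangle$ can be recovered, up to a relative $L^2$ error $\eps$, from $s$ inputs which may depend on $a$. We prove that, for each $n\geq s$, a single set of $n$ inputs recovers all the summaries with error at most $(1+3\lambda)\eps$, where $\lambda=s/(n+1-s)$. The bound involves neither $k$, nor $p$, nor the order of the interactions. It is optimal for all $s$ and $n$ up to the constant $3$, which cannot be lowered below $1/3$. When the matricial Sobol indices commute, the best factor is exactly $\sqrt{1+\lambda}$. Up to constants, non-commutativity therefore squares the price of using a common set of inputs.
\end{abstract}

\noindent\textbf{Keywords:} Sensitivity analysis, Sobol indices, vector output, functional output, factor fixing, effective dimension, plank theorems.\\
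\textbf{Mathematics Subject Classification.} 62H99, 41A46, 15A60

\tableofcontents

\section{Introduction}

Computer codes often depend on many uncertain inputs, and one of the main uses of sensitivity analysis is to decide which of them can be frozen. For a scalar output this decision, known as factor fixing, rests on the Sobol indices \cite{sobol,fixing,hart}. If a group of inputs has index $1-\eps^2$, then the best approximation of the output by a function of this group has relative $L^2$ error $\eps$. The number of inputs that have to be kept is a form of the effective dimension of \cite{cmo}.

For a vector or functional output, Gamboa, Janon, Klein and Lagnoux \cite{gjkl} attach a sensitivity measure to each weight matrix $M$. They single out $M=\Id$, which gives back the index of \cite{lamboni}, and they also study matricial indices. They attribute this multiplicity of definitions to the fact that covariance matrices do not commute. Their examples show that the influential inputs change from one scalar summary of the output to another: in their mass-spring model, the ranking keeps changing with the observation time. Pointwise and aggregated indices for time-dependent outputs are developed further in \cite{ags,langbein}. In \cite{zahm}, vector-valued models are reduced for a given norm on the output, and the reduced model is shown to depend on this norm.

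We ask how much this dependence on the summary can cost. \emph{If each linear summary of the output is explained by a few inputs of its own, are all of them explained by the same few inputs?} To our knowledge this question has not been considered. Pooling the sets attached to $k$ components multiplies the number of inputs by $k$, and gives nothing for a functional output. We show that the dimension plays no role. If $s$ inputs give error $\eps$ for each summary separately, then $n$ common inputs give error at most
\[
\Big(1+\frac{3s}{n+1-s}\Big)\eps
\]
for all summaries, hence for all positive semidefinite weights $M$. This trade-off is optimal in the whole range $n\geq s$, up to the value of the constant $3$.

The closest results that we know belong to approximation theory and convex geometry, and correspond to linear models. In that case we are comparing, on an ellipsoid, the best $s$-term approximation with the best fixed coordinate projection. For ellipsoids aligned with the coordinate axes, the comparison follows from an exact formula of Stepanets \cite{stepanets}. This is an instance of our commutative case. For general ellipsoids, Dahlke, Novak and Sickel \cite{dns} compare $s$-term approximation with arbitrary linear methods of rank $O(s)$, which need not select coordinates. Average errors for random functions are studied in \cite{cohen}. The factorization theorems of Nikishin and Maurey \cite{nikishin,maurey}, and the related selection results \cite{tropp}, do give an operator bound outside a fixed set of coordinates, but they start from a bound in measure or in $\ell^q$. Finally, the linear case with $n=s=p-1$ is a plank problem. Its order of magnitude is due to Bang \cite{bang} and its exact solution to Jiang and Polyanskii \cite{jp} (see also \cite{om}). Our theorem covers all $s$, $n$ and $p$, and allows arbitrary interactions between the inputs.

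Section \ref{sec:motiv} presents three examples. Section \ref{sec:main} gives the definitions, settles the commutative case and states the main theorem. The upper bound is proved in Section \ref{sec:select} and the lower bound in Section \ref{sec:opt}. Section \ref{sec:func} treats functional outputs, infinitely many inputs and nonlinear summaries.

\section{Motivation}\label{sec:motiv}

In this section the inputs are i.i.d.\ standard Gaussian variables. The first example shows that an aggregated index close to $1$ does not protect every summary.

\begin{ex}
Let $h_1,h_2,\ldots$ be the normalized Hermite polynomials and
\[
Y=(h_1(X_1),\ldots,h_{k-1}(X_1),X_2).
\]
The covariance matrix of $Y$ is the identity. Both indices $S^{\mathbf 1}$ and $T^{\mathbf 1}$ of \cite{gjkl} give $X_1$ the share $1-1/k$. Yet $X_1$ carries no information on the last component.
\end{ex}

The second one shows that it is not enough to look at the components.

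\begin{ex}\label{ex:id}
Let $Y=(X_1,\ldots,X_p)$. Each component depends on one input, but no input can be frozen without losing a component. Linear combinations reveal this. For every $a\neq0$, the best $s$ inputs explain at least a fraction $s/p$ of the variance of $a^tY$, and for $a=(1,\ldots,1)$ they explain exactly this fraction.
\end{ex}

The third one shows that letting the inputs depend on the summary can be a real advantage.

\begin{ex}\label{ex:plane}
Let $m\geq2$ and
\[
Y=\sum_{j=1}^mX_j\theta_j,\qquad \theta_j=\begin{pmatrix}\cos(\pi j/m)\\ \sin(\pi j/m)\end{pmatrix}.
\]
The covariance matrix is $\frac m2\Id_2$. For a unit vector $a$, discarding $X_j$ causes the relative error $\sqrt{2/m}\,|a^t\theta_j|$ on $a^tY$. Given $a$, we can choose $j$ so that this error is at most $\sqrt{2/m}\,\sin(\pi/2m)$. If $j$ is chosen first, the error can be $\sqrt{2/m}$. The ratio of the two errors is of order $m$, although the output has dimension two.
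\end{ex}

\section{A common set of inputs}\label{sec:main}

\subsection{Definition of the two errors}

A \emph{model} is an output $Y=f(X_1,\ldots,X_p)\in\R^k$, with independent inputs, such that $\E\|Y\|^2<\infty$ and the covariance matrix $\Sigma$ of $Y$ is positive definite. We write $[p]=\{1,\ldots,p\}$, and $A\preceq B$ when $B-A$ is positive semidefinite. Sums over $\vv$ range over nonempty subsets of $[p]$.

For $\uu\subset[p]$, let $C_\uu$ be the covariance matrix of $\E(Y|X_\uu)$. Let $D_\vv$ be the covariance matrix of the term indexed by $\vv$ in the full Hoeffding decomposition of $Y$ \cite[Section 11.4]{vdv}. These terms are uncorrelated, so that
\begin{equation}\label{eq:hoeff}
C_\uu=\sum_{\vv\subset\uu}D_\vv,\qquad \Sigma-C_\uu=\sum_{\vv\not\subset\uu}D_\vv .
\end{equation}
The $M$-sensitivity measure of \cite{gjkl} is $S^\uu(M;f)=\Tr(MC_\uu)/\Tr(M\Sigma)$. The choice $M=\Id_k$ gives the generalized index $S^\uu(f)$, and $M=\Sigma^{-1}$ gives the number defining $T^\uu$. The choice $M=aa^t$ gives the scalar Sobol index $S^\uu(a^tf)$ of the summary $a^tY$, and
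\[
1-S^\uu(a^tf)=\frac{\E\big(a^tY-\E(a^tY|X_\uu)\big)^2}{\mathrm{Var}(a^tY)} .
\]

\begin{defi}
The \emph{separate error} with $s$ inputs and the \emph{common error} with $n$ inputs are
\[
e(s)=\max_{a\neq0}\ \min_{|\uu|\leq s}\sqrt{1-S^\uu(a^tf)},\qquad
e^*(n)=\min_{|\uu|\leq n}\ \max_{a\neq0}\sqrt{1-S^\uu(a^tf)} .
\]
\end{defi}

Clearly $e(s)\leq e^*(s)$. Both errors are unchanged by invertible affine maps of the output.

\begin{rmk}
A set $\uu$ has error at most $\eps$ for all summaries if and only if $C_\uu\succeq(1-\eps^2)\Sigma$. Equivalently, $S^\uu(M;f)\geq1-\eps^2$ for every nonzero $M\succeq0$. Such a set is adequate whatever the units and the Euclidean norm chosen for the output.
\end{rmk}

Put $B_\vv=\Sigma^{-1/2}D_\vv\Sigma^{-1/2}$ and $b=\Sigma^{1/2}a$. By \eqref{eq:hoeff},
\begin{equation}\label{eq:white}
\sum_\vv B_\vv=\Id_k,\qquad 1-S^\uu(a^tf)=\frac1{\|b\|^2}\sum_{\vv\not\subset\uu}b^tB_\vv b .
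\end{equation}
From now on, $1\leq s\leq n$ are integers and
\[
\lambda=\frac{s}{n+1-s}.
\]

\subsection{The commutative case}

When the matricial indices $\Sigma^{-1}C_\uu$ commute, the question reduces to a finite game and to a standard rounding argument.

\begin{proposition}\label{prop:comm}
If the matrices $\Sigma^{-1}C_\uu$, $\uu\subset[p]$, commute, then
\[
e^*(n)\leq\sqrt{1+\lambda}\;e(s).
\]
For all $s$ and $n$, the factor $\sqrt{1+\lambda}$ is the best possible for such models.
\end{proposition}

\begin{proof}
We may assume $p>n$. The symmetric matrices $B_\vv$ are linear combinations of the commuting matrices $\Sigma^{-1/2}C_\uu\Sigma^{-1/2}$. Hence they are diagonal in a common orthonormal basis. In this basis and for $\|b\|=1$, the last expression in \eqref{eq:white} is linear in the probability vector $(b_1^2,\ldots,b_k^2)$. By von Neumann's minimax theorem, there is a random set $U$ with $|U|\leq s$ and
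\[
\sum_\vv\Prob(\vv\not\subset U)\,B_\vv\preceq e(s)^2\,\Id_k .
\]
Let $\uu$ consist of the $n$ indices $i$ for which $\Prob(i\in U)$ is largest. Any other index satisfies $\Prob(i\in U)\leq s/(n+1)$. Thus $\Prob(\vv\not\subset U)\geq1/(1+\lambda)$ whenever $\vv\not\subset\uu$, which gives the inequality.

In Example \ref{ex:id} with $p=n+1$, the matrices are diagonal, $e^*(n)=1$ and $e(s)^2=1/(1+\lambda)$.
\end{proof}

Without commutativity, this argument needs a good set for every weight matrix $M\succeq0$, while $e(s)$ only concerns weights of rank one. Example \ref{ex:plane}, with $s=n=m-1$ and $m\geq3$, shows that the conclusion itself fails.

\subsection{The general case}

Let $K(s,n)$ be the smallest constant such that $e^*(n)\leq K(s,n)\,e(s)$ for all models, with any $p$ and any $k$. It is not obvious that this constant is finite.

\begin{thm}\label{thm:main}
For all integers $1\leq s\leq n$,
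\begin{equation}\label{eq:main}
1+\frac\lambda3\ \leq\ K(s,n)\ \leq\ 1+3\lambda .
\end{equation}
Moreover,
\begin{equation}\label{eq:diag}
\frac1{\sin\frac{\pi}{2s+2}}\ \leq\ K(s,s)\ \leq\ s+1 .
\end{equation}
\end{thm}

For instance, every model satisfies
\[
e^*(2s-1)\leq4\,e(s)\qquad\text{and}\qquad e^*(4s-1)\leq2\,e(s).
\]
Read in the other direction, the theorem says that when a vector output needs many inputs, a single scalar summary already needs a comparable number.

\section{Selection of the inputs}\label{sec:select}

In this section $(A_\vv)$ is any family of positive semidefinite matrices of size $k$, indexed by the nonempty subsets of $[p]$. We set
\[
Q_\vv(a)=a^tA_\vv a,\qquad R_\uu=\sum_{\vv\not\subset\uu}A_\vv,\qquad R_\uu(a)=a^tR_\uu a ,
\]
and we assume that
\begin{equation}\label{eq:H}\tag{H}
\text{for every $a\in\R^k$ there is $\uu$ with $|\uu|\leq s$ and $R_\uu(a)\leq\|a\|^2$.}
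\end{equation}
This assumption is preserved when the matrices $A_\vv$ are decreased.

\begin{thm}\label{thm:matrix}
Under \eqref{eq:H}, there is a set $\uu$ with $|\uu|\leq n$ and $R_\uu\preceq(1+3\lambda)^2\Id_k$. There is also a set $\uu$ with $|\uu|\leq s$ and $R_\uu\preceq(s+1)^2\Id_k$.
\end{thm}

The proof rests on two lemmas. The first one treats families with a bounded sum. The second one reduces the general case to this one.

\subsection{The bounded case}

We maximize a convex function minus a quadratic one, and we select the inputs that are important for the maximizer. The second-order condition at this point controls all the other summaries. The first-order condition controls the number of selected inputs.

The use of such an extremal vector is inspired by Bang's lemma \cite{bang} and its variant by Nazarov \cite{nazarov}. For linear models, our convex function is a sum of Huber functions. In general it is given by a variational formula of the kind used for structured sparsity in \cite{ob}.

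\begin{lem}\label{lem:bounded}
Assume \eqref{eq:H}. Let $1<\kappa<L$ and suppose that $\sum_\vv A_\vv\preceq L\,\Id_k$. Then there is a set $\uu$ such that
\[
R_\uu\preceq\kappa\,\Id_k\qquad\text{and}\qquad|\uu|\leq s\Big(1+\frac{L-1}{(\kappa-1)^2}\Big).
\]
\end{lem}

\begin{proof}
The proof has four steps.

\medskip\noindent$\bullet$ \textbf{Step 1: choice of $\uu$.}
For $y\in[1,\infty)^p$ put $y_\vv=\min_{i\in\vv}y_i$. For $\ww\subset[p]$ and $b\in\R^k$, define
\[
G_\ww(b,y)=\sum_{\vv\subset\ww}\frac{Q_\vv(b)}{y_\vv}+\sum_{i\in\ww}(y_i-1),\qquad
\Phi_\ww(b)=\min_{y\in[1,\infty)^p}G_\ww(b,y).
\]
The function $G_\ww$ depends on $y$ only through $(y_i)_{i\in\ww}$. It is continuous and coercive in these variables, so the minimum is attained.

The map $(b,t)\mapsto Q_\vv(b)/t$ is convex for $t>0$ and nonincreasing in $t$, and $y\mapsto y_\vv$ is concave. Hence $G_\ww$ is jointly convex. It follows that $\Phi_\ww$ is a finite convex function on $\R^k$, and in particular it is continuous.

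Write $G=G_{[p]}$ and $\Phi=\Phi_{[p]}$. Taking all $y_i$ equal to $1+\|b\|$ gives $0\leq\Phi(b)\leq(L+p)\|b\|$. Therefore $\Phi(b)-\kappa\|b\|^2$ attains its maximum at some point $a$:
\begin{equation}\label{eq:max}
\Phi(b)\leq\Phi(a)+\kappa\|b\|^2-\kappa\|a\|^2\qquad\text{for all }b\in\R^k.
\end{equation}
Among the sets $\ww$ that minimize $R_\ww(a)+|\ww|$, let $\uu$ be one of largest cardinality.

\medskip\noindent$\bullet$ \textbf{Step 2: local form of $\Phi$.}
By the choice of $\uu$, we have $R_\uu(a)-R_\ww(a)<|\ww\setminus\uu|$ for every $\ww\supsetneq\uu$. There are finitely many such inequalities. So $a$ has a neighbourhood $\mathcal N$ such that
\begin{equation}\label{eq:stable}
R_\uu(b)-R_\ww(b)\leq|\ww\setminus\uu|\qquad\text{for all }b\in\mathcal N,\ \ww\supset\uu .
\end{equation}
Fix $b\in\mathcal N$ and $y\in[1,\infty)^p$, and let $\ww_t=\uu\cup\{i:y_i>t\}$. If $y_\vv>t$, then $\vv\subset\ww_t$. Using $1-1/y_\vv\leq y_\vv-1$ and \eqref{eq:stable}, we get
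\begin{align*}
\sum_{\vv\not\subset\uu}Q_\vv(b)\Big(1-\frac1{y_\vv}\Big)
&\leq\int_1^\infty\sum_{\vv\not\subset\uu}Q_\vv(b)\,\mathbf 1_{\{y_\vv>t\}}\,dt
\leq\int_1^\infty\big(R_\uu(b)-R_{\ww_t}(b)\big)\,dt\\
&\leq\int_1^\infty|\ww_t\setminus\uu|\,dt=\sum_{i\notin\uu}(y_i-1).
\end{align*}
This says that $G(b,y)\geq R_\uu(b)+G_\uu(b,y)$. Equality holds when $y_i=1$ for all $i\notin\uu$. Minimizing over $y$ gives
\begin{equation}\label{eq:local}
\Phi(b)=R_\uu(b)+\Phi_\uu(b)\qquad\text{for all }b\in\mathcal N .
\end{equation}

\medskip\noindent$\bullet$ \textbf{Step 3: the matrix bound.}
Let $h$ be so small that $a\pm h\in\mathcal N$. By \eqref{eq:local} and the convexity of $\Phi_\uu$, and then by \eqref{eq:max},
\[
2R_\uu(h)\leq\Phi(a+h)+\Phi(a-h)-2\Phi(a)\leq2\kappa\|h\|^2 .
\]
By homogeneity, $R_\uu\preceq\kappa\,\Id_k$.

\medskip\noindent$\bullet$ \textbf{Step 4: the size of $\uu$.}
By \eqref{eq:H} there is $\uu_0$ with $|\uu_0|\leq s$ and $r:=R_{\uu_0}(a)\leq\|a\|^2$. The choice of $\uu$ gives $|\uu|\leq s+r$. It is therefore enough to prove that
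\begin{equation}\label{eq:r}
r\leq s\,\frac{L-1}{(\kappa-1)^2},
\end{equation}
and we may assume $r>0$.

Let $y$ minimize $G(a,\cdot)$, and let $\xi$ be a subgradient of $\Phi$ at $a$. The function $G(\cdot,y)$ and the right-hand side of \eqref{eq:max} are differentiable, lie above $\Phi$, and agree with $\Phi$ at $a$. Hence both have gradient $\xi$ at $a$. Thus $\sum_\vv A_\vv a/y_\vv=\kappa a$. Taking the scalar product with $a$ and using $y_\vv\geq1$, we obtain
\begin{equation}\label{eq:first}
\kappa\|a\|^2=\sum_\vv\frac{Q_\vv(a)}{y_\vv}\leq r+\sum_{\vv\subset\uu_0}\frac{Q_\vv(a)}{y_\vv}.
\end{equation}

Now add $t>0$ to the coordinates $y_i$, $i\in\uu_0$. This increases $y_\vv$ by $t$ when $\vv\subset\uu_0$, and decreases no $y_\vv$. Since $y$ is a minimizer,
\[
0\leq ts-\sum_{\vv\subset\uu_0}\frac{t\,Q_\vv(a)}{y_\vv(y_\vv+t)} .
\]
Dividing by $t$ and letting $t\to0$ gives $\sum_{\vv\subset\uu_0}Q_\vv(a)/y_\vv^2\leq s$. We also have $\sum_{\vv\subset\uu_0}Q_\vv(a)\leq L\|a\|^2-r$. As $\kappa\|a\|^2-r>0$, inequality \eqref{eq:first} and the Cauchy--Schwarz inequality yield
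\[
\big(\kappa\|a\|^2-r\big)^2\leq s\big(L\|a\|^2-r\big).
\]
With $z=\|a\|^2/r\geq1$, this reads
\[
r\leq s\cdot\frac{Lz-1}{\kappa z-1}\cdot\frac1{\kappa z-1}.
\]
Since $L>\kappa>1$, both fractions are positive and decreasing in $z\geq1$. This proves \eqref{eq:r}.
\end{proof}

\subsection{Removing the bound}

In the application, $\sum_\vv A_\vv=\eps^{-2}\Id_k$, so Lemma \ref{lem:bounded} deteriorates as the error $\eps$ goes to $0$. We remedy this by damping the strong inputs, and we show that few damped inputs escape the selection. The damping weights maximize a product, as in Nash's bargaining solution \cite{nash} and in Lewis's change of density \cite{lewis}. A rescaling also precedes Bang's lemma in Ball's plank theorem \cite{ball}.

\begin{lem}\label{lem:damp}
Assume \eqref{eq:H} and let $1<\kappa<L$. There are sets $\uu$ and $\ww$ such that
\[
R_{\uu\cup\ww}\preceq\kappa\,\Id_k,\qquad
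|\uu|\leq s\Big(1+\frac{L-1}{(\kappa-1)^2}\Big),\qquad
|\ww|\leq\frac{\kappa}{L-\kappa}\,|\uu| .
\]
\end{lem}

\begin{proof}
For $\omega\in[0,1]^p$ put $\omega_\vv=\max_{i\in\vv}\omega_i$. Call $\omega$ feasible if $\sum_\vv\omega_\vv A_\vv\preceq L\,\Id_k$. The feasible set is compact and contains all small constant vectors. Let $\omega$ maximize $\prod_i\omega_i$ on this set. The maximum is positive.

Lemma \ref{lem:bounded} applies to the family $(\omega_\vv A_\vv)$. It gives a set $\uu$ of the required size with
\[
\widetilde R:=\sum_{\vv\not\subset\uu}\omega_\vv A_\vv\preceq\kappa\,\Id_k .
\]
Let $\ww=\{i\notin\uu:\omega_i<1\}$. If $\vv\not\subset\uu\cup\ww$, then $\vv\not\subset\uu$ and $\omega_\vv=1$. Hence $R_{\uu\cup\ww}\preceq\widetilde R\preceq\kappa\,\Id_k$.

To bound $|\ww|$, put $\gamma=(L-\kappa)/\kappa$. For small $t>0$, define $\omega'\in[0,1]^p$ by
\[
\omega'_i=(1-t)\omega_i\ \text{ on }\uu,\qquad
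\omega'_i=(1+\gamma t)\omega_i\ \text{ on }\ww,\qquad
\omega'_i=\omega_i\ \text{ elsewhere.}
\]
Then $\omega'_\vv=(1-t)\omega_\vv$ if $\vv\subset\uu$, and $\omega'_\vv\leq(1+\gamma t)\omega_\vv$ otherwise. Since $(1+\gamma)\kappa=L$,
\[
\sum_\vv\omega'_\vv A_\vv\preceq(1-t)\sum_\vv\omega_\vv A_\vv+(1+\gamma)\,t\,\widetilde R\preceq L\,\Id_k .
\]
So $\omega'$ is feasible, and therefore $(1-t)^{|\uu|}(1+\gamma t)^{|\ww|}\leq1$. Expanding at $t=0$ gives $\gamma|\ww|\leq|\uu|$.
\end{proof}

\subsection{Proof of the upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:matrix}]
For $\kappa>1$, let
\[
\varphi(\kappa)=\frac1{\sqrt\kappa-1}=\frac{\sqrt\kappa+1}{\kappa-1}.
\]
We first show that for every $\kappa>1$ there is a set $\uu$ with
\begin{equation}\label{eq:claim}
R_\uu\preceq\kappa\,\Id_k\qquad\text{and}\qquad|\uu|\leq s\big(1+3\varphi(\kappa)\big).
\end{equation}

Let $\kappa\geq2$. Write $\kappa=1+t^{-2}$ with $0<t\leq1$, and take $L=\kappa(1+1/t)$ in Lemma \ref{lem:damp}. Then
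\[
\frac{L-1}{(\kappa-1)^2}=t+t^2+t^3,\qquad\frac\kappa{L-\kappa}=t,\qquad\varphi(\kappa)=t\sqrt{1+t^2}+t^2 .
\]
The union of the two sets given by the lemma has cardinality at most
\[
s(1+t)(1+t+t^2+t^3)=s\big(1+2t(1+t^2)+t^2(2+t^2)\big).
\]
Since $2\sqrt{1+t^2}\leq3$ and $2+t^2\leq3$, this proves \eqref{eq:claim} for $\kappa\geq2$.

Now let $1<\kappa<2$, and suppose that \eqref{eq:claim} holds at the level $L=2\kappa-1$, with a set $\uu_1$. The family $(A_\vv\mathbf 1_{\{\vv\not\subset\uu_1\}})$ satisfies \eqref{eq:H}, and its sum is $R_{\uu_1}\preceq L\,\Id_k$. Lemma \ref{lem:bounded} gives a set $\uu_2$ with
\[
R_{\uu_1\cup\uu_2}\preceq\sum_{\vv\not\subset\uu_1,\ \vv\not\subset\uu_2}A_\vv\preceq\kappa\,\Id_k,\qquad
|\uu_2|\leq s\Big(1+\frac2{\kappa-1}\Big)\leq\frac{3s}{\kappa-1}.
\]
By concavity, $2\sqrt\kappa\geq1+\sqrt{2\kappa-1}$. Hence
\[
\varphi(\kappa)-\varphi(2\kappa-1)=\frac{1+2\sqrt\kappa-\sqrt{2\kappa-1}}{2(\kappa-1)}\geq\frac1{\kappa-1},
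\]
and $\uu_1\cup\uu_2$ satisfies \eqref{eq:claim} at the level $\kappa$. By induction on $j$, \eqref{eq:claim} holds for all $\kappa\geq1+2^{-j}$, and so for all $\kappa>1$.

If $\sqrt\kappa>1+3\lambda$, then $s(1+3\varphi(\kappa))<s+s/\lambda=n+1$. The set in \eqref{eq:claim} then has at most $n$ elements. As there are finitely many sets, letting $\sqrt\kappa$ decrease to $1+3\lambda$ proves the first assertion.

For the second one, take $\kappa=(s+1)^2$ and $L=(s+1)^3+1$ in Lemma \ref{lem:damp}. We have
\[
s\,\frac{L-1}{(\kappa-1)^2}=\frac{(s+1)^3}{s(s+2)^2}<1,
\]
so $|\uu|\leq s$. Then $|\ww|\leq s\kappa/(s\kappa+1)<1$, so $\ww$ is empty.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Let $\eps>e(s)$. By \eqref{eq:white}, the family $A_\vv=\eps^{-2}B_\vv$ satisfies \eqref{eq:H}. Theorem \ref{thm:matrix} gives $e^*(n)\leq(1+3\lambda)\eps$ and $e^*(s)\leq(s+1)\eps$. Let $\eps$ decrease to $e(s)$.
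\end{proof}

\subsection{Ranking and prioritization}

The inputs can be ranked once and for all, for every summary and every accuracy.

\begin{cor}
In every model there is an ordering of the inputs such that, for every $s\geq1$, the first $\min(16s,p)$ inputs recover all the linear summaries with relative error at most $2e(s)$.
\end{cor}

\begin{proof}
For $j\geq0$, Theorem \ref{thm:main} gives a set $\uu_j$ of fewer than $4\cdot2^j$ inputs with error at most $2e(2^j)$ for all summaries. List the elements of $\uu_0$, then the new elements of $\uu_1$, and so on, and put any remaining inputs last. Choose $j$ with $s\leq2^j<2s$. Then $|\uu_0\cup\dots\cup\uu_j|<16s$ and $e(2^j)\leq e(s)$. By \eqref{eq:hoeff}, enlarging $\uu_j$ cannot increase its error.
\end{proof}

In factor prioritization one only asks for inputs that explain a given share of the variance, possibly a small one.

\begin{cor}
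Let $0<\beta<\alpha<1$. Suppose that each linear summary has Sobol index at least $\alpha$ with respect to some set of at most $s$ inputs. Then there is a set $\uu$ with
\[
C_\uu\succeq\beta\,\Sigma\qquad\text{and}\qquad|\uu|\leq s\Big(1+\frac{\alpha(1-\alpha)}{(\alpha-\beta)^2}\Big).
\]
\end{cor}

\begin{proof}
Apply Lemma \ref{lem:bounded} to $A_\vv=B_\vv/(1-\alpha)$, with $L=1/(1-\alpha)$ and $\kappa=(1-\beta)/(1-\alpha)$.
\end{proof}

Thus $4s/\alpha$ inputs are enough to explain a share $\alpha/2$ of every summary. As $\beta\to0$, the bound tends to $s/\alpha$. This limit is exact: in Example \ref{ex:id} we have $\alpha=s/p$, and all $p$ inputs are needed for any $\beta>0$.

\section{About optimality}\label{sec:opt}

\subsection{The lower bound}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
If $\lambda\leq3$, Proposition \ref{prop:comm} gives $K(s,n)\geq\sqrt{1+\lambda}\geq1+\lambda/3$.

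For the other cases, suppose that $\lambda\geq1$ and let
\[
m=\lfloor1+\lambda\rfloor=\Big\lfloor\frac{n+1}{n+1-s}\Big\rfloor\geq2 .
\]
Take $p=n+1$ independent standard Gaussian inputs. Split $[p]$ into $m$ groups $\vv_1,\ldots,\vv_m$, each with at least $n+1-s$ elements. With the vectors $\theta_j$ of Example \ref{ex:plane}, set
\begin{equation}\label{eq:lower}
Y=\sum_{j=1}^m\Big(\prod_{i\in\vv_j}X_i\Big)\theta_j\in\R^2 .
\end{equation}
Then $D_{\vv_j}=\theta_j\theta_j^t$, the other matrices $D_\vv$ vanish, and $\Sigma=\frac m2\Id_2$.

For a unit vector $a$, choose $j$ with $|a^t\theta_j|\leq\sin(\pi/2m)$. The complement of $\vv_j$ has at most $s$ elements. Hence $e(s)\leq\sqrt{2/m}\,\sin(\pi/2m)$.

On the other hand, a set $\uu$ with $|\uu|\leq n$ misses an element of some group $\vv_j$, so that $\Sigma-C_\uu\succeq\theta_j\theta_j^t$. Hence $e^*(n)\geq\sqrt{2/m}$. We conclude that
\[
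K(s,n)\geq\frac1{\sin(\pi/2m)} .
\]
For $n=s$ we have $m=s+1$, which gives \eqref{eq:diag}. For $\lambda>3$ we have $m\geq4$ and $m>\lambda$, so that $K(s,n)\geq2m/\pi\geq1+m/3\geq1+\lambda/3$.
\end{proof}

\begin{rmk}
The order $\lambda$ is needed even if one only wants a good generalized index. In the model \eqref{eq:lower}, every set with $|\uu|\leq n$ satisfies
\[
\sqrt{1-S^\uu(f)}\geq\frac1{\sqrt m}\geq\frac{\sqrt2}\pi\,\lambda\,e(s).
\]
The same holds for $T^\uu$, since $\Sigma$ is a multiple of the identity.
\end{rmk}

\begin{rmk}
Take $p=s+1$, let the matrices $A_{\{i\}}$ have rank one, and let the others vanish. The second part of Theorem \ref{thm:matrix} then says that, for any unit vectors $\theta_1,\ldots,\theta_p$, some unit vector $a$ satisfies $|a^t\theta_i|\geq1/p$ for all $i$. This is the bound given by Bang's theorem \cite{bang}. In this special case the optimal value is $\sin(\pi/2p)$ \cite{jp,om}. We have not determined the exact value of $K(s,n)$, and we do not know whether the lower bound in \eqref{eq:diag} is an equality for every $s$.
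\end{rmk}

\subsection{Independence is needed}

The errors $e$ and $e^*$ also make sense for dependent inputs. No bound free of $k$ holds in that setting.

\begin{ex}
Let $Y$ be a standard Gaussian vector in $\R^k$, $k\geq2$. Let $(\theta_j)$ be a finite $\eps$-net of the unit sphere that contains the canonical basis, and take the inputs $X_j=\theta_j^tY$. Then $Y$ is a function of the inputs and $e(1)\leq\eps$. If $|\uu|<k$, some nonzero $a$ is orthogonal to all $\theta_j$, $j\in\uu$, and $a^tY$ is independent of $X_\uu$. Hence $e^*(k-1)=1$.
\end{ex}

For the same reason, the theorem fails if sets of inputs are replaced by linear combinations of inputs, as in the ridge approximations of \cite{zahm}.

\section{Case of functional outputs}\label{sec:func}

\subsection{A general statement}

Since the constant does not depend on $k$ or $p$, the result extends to infinite dimension by compactness. We state it in a form that covers several kinds of reduced models.

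Let $\mathcal H=\bigoplus_{\nu\in\mathcal I}\mathcal H_\nu$ be an orthogonal decomposition of a real Hilbert space, and write $Z_\nu$ for the components of $Z\in\mathcal H$. Let $\mathcal J$ be a countable set, and attach to each $\nu$ a finite subset $\vv(\nu)$ of $\mathcal J$, possibly empty. For $\uu\subset\mathcal J$, put
\[
\Pi_\uu Z=\sum_{\nu:\ \vv(\nu)\subset\uu}Z_\nu .
\]

\begin{thm}\label{thm:func}
Let $\mathcal F$ be a linear subspace of $\mathcal H$ and let $\eps>0$. Suppose that for each $Z\in\mathcal F$ there is $\uu$ with $|\uu|\leq s$ and $\|Z-\Pi_\uu Z\|\leq\eps\|Z\|$. Then there is a set $\uu$ with $|\uu|\leq n$ and
\[
\|Z-\Pi_\uu Z\|\leq(1+3\lambda)\,\eps\,\|Z\|\qquad\text{for all }Z\in\mathcal F .
\]
\end{thm}

\begin{proof}
The sets $\uu$ with $|\uu|\leq n$ form a compact subset of $\{0,1\}^{\mathcal J}$. For $Z\in\mathcal F$ and a finite set $\mathcal I_0\subset\mathcal I$, the condition
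\begin{equation}\label{eq:closed}
\sum_{\nu\in\mathcal I_0:\ \vv(\nu)\not\subset\uu}\|Z_\nu\|^2\leq(1+3\lambda)^2\eps^2\|Z\|^2
\end{equation}
involves finitely many coordinates of $\uu$, so it defines a closed subset. It is thus enough to satisfy \eqref{eq:closed} for one finite set $\mathcal I_0$ and all $Z$ in a finite-dimensional subspace $\mathcal F_0\subset\mathcal F$.

Let $\mathcal J_0$ be the finite set $\bigcup_{\nu\in\mathcal I_0}\vv(\nu)$. If it is empty, there is nothing to prove. Otherwise, for nonempty $\vv\subset\mathcal J_0$, consider on the Euclidean space $\mathcal F_0$ the quadratic form
\[
Q_\vv(Z)=\eps^{-2}\sum_{\nu\in\mathcal I_0:\ \vv(\nu)=\vv}\|Z_\nu\|^2 .
\]
These forms satisfy \eqref{eq:H}, as one sees by intersecting with $\mathcal J_0$ the sets given by the hypothesis. Theorem \ref{thm:matrix} provides the required set.
\end{proof}

\subsection{Applications}

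Let $X=(X_1,X_2,\ldots)$ be a finite or infinite sequence of independent inputs. The space $\mathcal H$ of square integrable functions of $X$ is the orthogonal sum of the Hoeffding spaces $\mathcal H_\nu$, where $\nu$ runs over the finite sets of indices. With $\vv(\nu)=\nu$, we have $\Pi_\uu=\E(\cdot|X_\uu)$.

\begin{cor}
Let $Y=f(X)$ be square integrable with values in a separable Hilbert space $\mathbb H$. Let $\Gamma$ and $\Gamma_\uu$ be the covariance operators of $Y$ and $\E(Y|X_\uu)$, and let $\eps>0$. Suppose that each nonconstant summary $\langle h,Y\rangle$, $h\in\mathbb H$, has Sobol index at least $1-\eps^2$ with respect to some set of at most $s$ inputs. Then there is a set $\uu$ of at most $n$ inputs such that
\[
\Gamma_\uu\succeq\big(1-(1+3\lambda)^2\eps^2\big)\,\Gamma .
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:func} to $\mathcal F=\{\langle h,Y-\E Y\rangle:h\in\mathbb H\}$.
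\end{proof}

Taking traces gives the same lower bound for the functional index $S^{\uu,\infty}(f)$ of \cite{gjkl}.

\begin{rmk}[Nonlinear summaries]
Let $Y$ take values in any measurable space, and let $\mathcal F$ be the space of all centered square integrable variables $g(Y)$. If each of them is recovered from its own $s$ inputs with error $\eps$, then Theorem \ref{thm:func} gives $n$ inputs that recover all of them with error $(1+3\lambda)\eps$.
\end{rmk}

\begin{rmk}[Other reduced models]
Let $\mathcal J$ be the set of pairs of inputs, and let $\vv(\nu)$ be the set of pairs contained in $\nu$. Theorem \ref{thm:func} then replaces interaction graphs with $s$ edges, one for each summary, by a common graph with $n$ edges.

Next, let the spaces $\mathcal H_\nu$ be the lines spanned by a polynomial chaos basis. Let $\mathcal J=\mathcal I$ be the set of finitely supported multi-indices, and let $\vv(\nu)=\{\mu:\mu\leq\nu\}$. Then $\Pi_\uu$ keeps the terms indexed by the largest downward closed subset of $\uu$. The theorem replaces downward closed expansions with $s$ terms, one for each summary, by a common one with at most $n$ terms. In both cases the error is multiplied by at most $1+3\lambda$.
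\end{rmk}

\end{document}
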